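# Voxelized Lipschitz Solids Have Subquadratic Tensor Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

FUTON represents an occupancy volume by a rank-$R$ tensor. For a linear head, its best error is bracketed by matricizations from below and by nested SVDs from above. On volumes this bracket is wide. We show that, in the worst case over Lipschitz solids, **both ends are off by a power of $R$**. Every solid with a Lipschitz boundary, sampled on an $L\times L\times L$ grid, has exact CP rank $O(L^{15/8})$, even if the voxels near its boundary carry arbitrary values. Rank $R$ therefore gives squared error $O(R^{-8/15})$, apart from truncation. The nested-SVD certificate has worst-case rate $R^{-1/2}$ up to logarithms, and truncating any other orthonormal rank-1 expansion cannot improve that exponent. Conversely, for every $R$, some solid under a 1-Lipschitz graph forces squared error $\Omega(R^{-3/4})$ on all rank-$R$ approximations, while the matricization bound is $O(R^{-1})$. The results are asymptotic, and the exact exponent in $[8/15,3/4]$ remains open.

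## 1 Introduction

An *occupancy volume* labels each point of a cube as inside or outside a solid. Factorized models, such as the CP form of TensoRF [2] and FUTON [1], build it from $R$ products of univariate functions, so the rank $R$ sets their size.

For FUTON with a linear head, Ashtari et al. [1] enclose the best error between a *ceiling*, computed from matricizations, and the error of a *certified FUTON*, built from nested SVDs. On volumes the two are up to several decibels apart. The authors ask for a tighter lower bound once $R$ exceeds the spectral resolution, and suggest searching for better terms to tighten the upper bound.

For rough solids, the upper end is the natural guess for the truth. A tilted surface crosses about $L^2$ voxels of an $L^3$ grid, with only a few on each axis-parallel line. If the surface is rough, these voxels vary independently, and each seems to need its own rank-1 term. That would cost rank $L^2$ for squared error $1/L$, a rate of $R^{-1/2}$.

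We show that this guess fails for every Lipschitz surface. The only property used is that a surface meets few blocks of a coarse grid. Blocks in the same slab share a mode, and many unrelated tensors that share a mode can be decomposed together much more cheaply than one at a time.

**Contributions.**

- **Subquadratic rank:** Voxelized Lipschitz solids have rank $O(L^{15/8})$, which gives squared error $O(R^{-8/15})$ plus truncation (Thms. 1 and 2). The same rank bound holds for every tensor supported on an antichain (Cor. 1).
- **A lower bound beyond the ceiling:** At every large spectral resolution $K$, some Lipschitz solid has a squared misfit of at least $1/K$ up to rank of order $K^{4/3}$ (Thm. 3). The matricization bound on the misfit is already zero at rank $K$.
- **The limit of orthonormal expansions:** The certified FUTON has worst-case exponent exactly $1/2$, and no other orthonormal rank-1 expansion has a better one (Thm. 4).

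| Quantity | Worst-case squared misfit | dB per doubling of $R$ |
|---|---|---|
| Certified FUTON | $R^{-1/2}$, up to logarithms | 1.51 |
| Best FUTON | $O(R^{-8/15})$ and $\Omega(R^{-3/4})$ | 1.61 to 2.26 |
| Ceiling | $O(R^{-1})$ | at least 3.01 |

*Table 1: Asymptotic rates for a linear head, over solids under 1-Lipschitz graphs and over all resolutions.*

**Notation.** Rank means real CP rank unless stated otherwise. Three-mode tensors are identified with trilinear forms, so substituting linear forms for the variables of one mode does not increase rank. We write $\|\cdot\|$ for the $L^2$ norm on $Q=[0,1)^3$, $\|\cdot\|_F$ for the Frobenius norm, and $H$ for binary entropy. Constants are absolute unless subscripted.

## 2 Related Work

**Separable Approximation.** Rates for sums of products are usually studied on smoothness classes [3]. Malykhin [4] proves lower bounds in that setting by counting sign patterns. For solids, smoothness gives the rate $R^{-1/2}$: truncate to a $K\times K\times K$ tensor and spend $K^2$ terms. The sufficiency theorem of [1] refines this count by covering the retained coefficients with boxes. The nested-SVD expansion is also known as PARATREE [5] and TTr1SVD [6]. We know of no earlier power improvement on $R^{-1/2}$ for all Lipschitz solids.

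**Tensors with Thin Support.** Tensors supported on antichains are called *oblique*, and they include Strassen's tight tensors [7]. Landsberg and Michałek [8] use tensors supported on a plane to obtain explicit border rank $2.02L$. Lovitz [9] reaches $3L-o(L)$ with a block version, and shows that linear flattenings cannot certify more than $2L-1$. Over a fixed finite field, counting gives rank $\Omega(L\log L)$ for some Latin-square tensors [10]. Our lower bound is polynomially larger and tolerates approximation, but it is not explicit.

**Tools.** Lemma 2 restates Hrubeš's construction of sum-of-squares formulas [11], which he also combined with fast matrix multiplication to build noncommutative circuits. Our packing step adapts Strassen's extraction of independent products from a matrix product [12], using progression-free sets as Coppersmith and Winograd do [13]. The lower bounds use CountSketch [14], Warren's theorem [15], and a standard estimate for random tensors (see [16]). What we add is the shared-mode decomposition of Lemma 1, its consequences for solids, and the use of hashing to make sign counting effective on a Lipschitz graph.

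## 3 Preliminaries

### 3.1 Solids

A *solid* is a measurable set $\Omega\subseteq Q$. Its signal $s$ equals $1$ on $\Omega$ and $-1$ elsewhere, and $\partial\Omega$ is its boundary relative to $Q$.

We say that $\Omega$ has **box area at most $a$**, where $a\ge1$, if for every $h\in(0,1]$ the boundary meets at most $ah^{-2}$ of the cubes $h(\boldsymbol j+[0,1)^3)$, $\boldsymbol j\in\mathbb N_0^3$. This holds for some $a$ whenever finitely many Lipschitz images of a square cover $\partial\Omega$.

A **terrain** is a solid $\{x_3<f(x_1,x_2)\}$ with $f$ 1-Lipschitz. Its box area is at most $12$, since there are at most $4h^{-2}$ columns of cubes and the graph meets at most three cubes in each.

The *occupancy tensor* $\mathcal S_L\in\mathbb R^{L\times L\times L}$ holds the values of $s$ at the voxel centers. The best squared error at rank $R$ is

$$e_R(s)=\inf_{u_r,v_r,w_r\in L^2}\Big\|s-\sum_{r=1}^R u_r\otimes v_r\otimes w_r\Big\|^2 .$$

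The piecewise constant function defined by $\mathcal S_L$ agrees with $s$ on every voxel that misses $\partial\Omega$. Hence

$$\operatorname{rank}\mathcal S_L\le R\quad\Longrightarrow\quad e_R(s)\le 4a/L. \tag{1}$$

### 3.2 FUTON and Its Bracket

Let $s_K$ be the cosine series of $s$ truncated to $K$ functions per axis, with coefficient tensor $\mathcal W\in\mathbb R^{K\times K\times K}$. A linear-head FUTON replaces $\mathcal W$ by a tensor of rank at most $R$. Let $\varepsilon_R$, the *misfit*, be the distance from $\mathcal W$ to such tensors. By [1, Props. 1 and 2], the infimum $E_{K,R}$ of FUTON's squared error satisfies

$$e_R(s)\ \le\ E_{K,R}=\|s-s_K\|^2+\varepsilon_R^2\ \le\ \|s-s_K\|^2+e_R(s). \tag{2}$$

The bracket of [1] is $\underline\varepsilon_R\le\varepsilon_R\le\overline\varepsilon_R$. Here $\underline\varepsilon_R$ is the largest rank-$R$ error of a matricization of $\mathcal W$. The upper end $\overline\varepsilon_R$ is the error left by the $R$ heaviest terms of the nested-SVD expansion.

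**Proposition 1 (Rates of the Bracket; proof in App. A).** *For a solid of box area at most $a$, and for every ordering of the modes,*

$$\|s-s_K\|^2=O(a/K),\qquad \underline\varepsilon_R^2=O(a/R),\qquad \overline\varepsilon_R^2=O(a/\sqrt R).$$

*Moreover, $\underline\varepsilon_R=0$ for $R\ge K$.*

## 4 Methods

### 4.1 Blocks That Share a Mode

A generic $b\times b\times b$ tensor has rank of order $b^2$. The cost per tensor drops by a power of $b$ when enough tensors share one mode.

**Lemma 1 (Shared Mode; proof in App. B).** *Let $t$ be a positive multiple of $20$ and $b=\binom{t}{3t/10}$. For any $2^t$ trilinear forms $T_g$ on $\mathbb R^b\times\mathbb R^b\times\mathbb R^b$, the form*

$$\sum_{g=1}^{2^t}T_g(\boldsymbol u_g,\boldsymbol v,\boldsymbol w_g)$$

*in the three groups of variables $(\boldsymbol u_g)_g$, $\boldsymbol v$, $(\boldsymbol w_g)_g$ has rank $O(2^{2.526t})$.*

Decomposing the forms separately takes $2^tb^2\approx2^{2.763t}$ terms. The proof first packs them into one matrix that depends linearly on $\boldsymbol v$ and is applied to many vectors. An anticommutation identity then splits the result into two rectangular matrix products. The coefficients of the $T_g$ are absorbed by the $\boldsymbol w$ variables in one product and by the $\boldsymbol u$ variables in the other.

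### 4.2 The Rank of a Solid

Cutting each axis into consecutive intervals of length $b$, the last possibly shorter, divides a tensor into *$b$-blocks*.

**Theorem 1 (Subquadratic Rank; proof in App. C).** *For every sufficiently large $L$ there is an integer $b\in[L^{0.46},L^{0.47}]$ with the following property. If $a\ge1$ and a tensor in $\mathbb R^{L\times L\times L}$ is nonconstant on at most $a(L/b)^2$ of its $b$-blocks, then its rank is $O(aL^{15/8})$.*

**Theorem 2 (Solids; proof in App. C).** *Let $\Omega$ have box area at most $a$.*

1. *For every $L$, $\operatorname{rank}\mathcal S_L=O(aL^{15/8})$. This remains true after arbitrary changes at the voxels whose centers lie within $L^{0.46}$ voxel widths of $\partial\Omega$.*
2. *For all $K,R\ge1$, $e_R(s)=O_a(R^{-8/15})$ and $E_{K,R}=O_a(K^{-1}+R^{-8/15})$.*

Theorem 1 also applies to thin sets of frequencies.

**Corollary 1 (Antichains; proof in App. C).** *Every real $K\times K\times K$ tensor supported on an antichain of the coordinatewise order has rank $O(K^{15/8})$.*

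This covers the family of [8] for every choice of real coefficients. It also shows that the box-cover bound of [1] can lose a power of $K$. That bound charges each box the number of lines parallel to its longest side, and such a line contains at most one index of an antichain. Every cover of the middle plane $k_1+k_2+k_3=\text{const}$ therefore costs at least $3K^2/4$.

### 4.3 Error Analysis

Theorem 2 improves on the upper end of the bracket. The next result limits every further improvement.

**Theorem 3 (Beyond the Ceiling; proof in App. D).** *There is a constant $c>0$ such that:*

1. *For every $R\ge1$, some terrain has $e_R(s)\ge cR^{-3/4}$.*
2. *For every large $L$, some terrain has $\operatorname{rank}\mathcal S_L\ge cL^{4/3}$.*
3. *For every large $K$, some terrain has $\varepsilon_R^2\ge1/K$ for all $R\le cK^{4/3}$.*

Item (1) places no restriction on the basis, the resolution, or the size of the factors. Item (3) concerns the regime $R\ge K$ raised in [1]. There the misfit can be as large as the truncation while $\underline\varepsilon_R=0$.

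The rate of Theorem 2 cannot be reached by replacing nested SVDs with a better orthonormal expansion.

**Theorem 4 (Orthonormal Expansions; proof in App. E).** *For every $A>0$ there is $c_A>0$ such that, for every $R\ge2$, some terrain has the following property at all sufficiently large $K$. Let $\mathcal W=\sum_i\lambda_i\mathcal T_i$ with orthonormal rank-1 tensors $\mathcal T_i$, and put $\tau_r=\sum_{i>r}\lambda_i^2$. If $\tau_r\le Ar^{-1/2}$ for all $r\ge1$, then*

$$\tau_R\ge \frac{c_A}{\sqrt R\,\log^4R}.$$

No choice of expansions can therefore guarantee $\tau_r=O(r^{-\beta})$ with $\beta>1/2$, uniformly over terrains and resolutions. By Prop. 1, the nested-SVD expansion satisfies the hypothesis for every mode ordering, so the lower bound applies to $\overline\varepsilon_R^2$.

## 5 Conclusion

On Lipschitz solids, the bracket of [1] places the worst-case exponent of the squared misfit between $1/2$ and $1$. We showed that it lies between $8/15$ and $3/4$. Both ends can thus be improved by a power of the rank, and neither can be moved all the way to the other.

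**Limitations.** We do not determine the exact exponent. The upper bound uses fast matrix multiplication, has very large constants, and comes with no control of conditioning, so it does not predict what training finds. It assumes bounded box area, which is stronger than finite perimeter. The hard terrains depend on $R$, and Theorem 3 gives no certificate for a given signal. Theorem 4 concerns truncations of one expansion, not orthogonal terms chosen afresh for each rank. The lower bounds do not cover MLP heads or output activations.

# Supplementary Material

App. A derives the rates of the bracket, Apps. B and C prove the upper bounds, and Apps. D and E prove the lower bounds. Besides the results of [1], we use three published facts. Write $\langle n_1,n_2,n_3\rangle$ for the tensor that multiplies an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix.

- **F1** [17]. For every $m$ there is a set of $m$ integers in $[0,m^{1+o(1)}]$ in which $i+i'=2i''$ forces $i=i'=i''$.
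- **F2** [18, 19]. The complex rank of $\langle n,\lfloor n^{0.45}\rfloor,n\rangle$ is $O(n^{2.03})$.
- **F3** [15]. Any $N$ real polynomials of degree at most $3$ in $p\le N$ variables take at most $(24eN/p)^p$ sign patterns in $\{-1,0,1\}^N$.

## A Proof of Prop. 1

**Truncation.** If $\partial\Omega$ is empty, $s$ is constant. Otherwise let $h=1/K$ and
$$g=s\cdot\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/h\}.$$
A segment joining points of opposite sign meets $\partial\Omega$, so $g$ is $1/h$-Lipschitz. The $h$-neighborhood of $\partial\Omega$ has volume at most $27ah$. Hence $\|s-g\|^2\le27ah$ and $\|\nabla g\|^2\le27a/h$. The bound $\|g-g_K\|\le\|\nabla g\|/(\pi K)$ of [1, Cor. 1] now gives
$$\|s-s_K\|\le\|s-g\|+\|g-g_K\|=O(\sqrt{a/K}).$$

**Ceiling.** Each matricization of a three-mode tensor has a single axis on one side. This gives $\underline\varepsilon_R=0$ for $R\ge K$. For $R<K$, the $R\times R\times R$ corner of $\mathcal W$ has all matricization ranks at most $R$. Thus $\underline\varepsilon_R^2\le\|s-s_R\|^2=O(a/R)$.

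**Certified FUTON.** The expansion writes $\mathcal W=\sum_i\sigma_i\boldsymbol a_i\otimes\boldsymbol G_i$ by an SVD along the first mode, and then takes an SVD of each matrix $\boldsymbol G_i$. Let $n=\lfloor\sqrt R\rfloor$ and keep the $n$ leading terms of each of $\boldsymbol G_1,\dots,\boldsymbol G_n$.

Let $\boldsymbol P$ project onto the $n$ leading left singular vectors of the mode-2 matricization of $\mathcal W$. Each $\boldsymbol{PG}_i$ has rank at most $n$, so the discarded squared weight is at most
$$\sum_{i>n}\sigma_i^2+\sum_i\sigma_i^2\|\boldsymbol G_i-\boldsymbol{PG}_i\|_F^2\le2\underline\varepsilon_n^2=O(a/\sqrt R).$$
The $R$ heaviest terms do at least as well. ∎

## B Proof of Lem. 1

We work over $\mathbb C$. This loses only a constant, because the real part of a complex rank-1 tensor is a sum of four real ones. Put
$$m=2^{t/2},\qquad \ell=3t/10,\qquad b=\binom t\ell,\qquad q=\sum_{i\le\ell/2}\binom ti .$$
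The integer $\ell$ is even. Index the coordinates of $\boldsymbol v\in\mathbb C^b$ by the $\ell$-subsets $S$ of $\{1,\dots,t\}$. Let $\mu$ range over the $q$ subsets of size at most $\ell/2$.

**Lemma 2 (after Hrubeš [11]).** *There are $m\times m$ matrices $\boldsymbol Y_\mu$, linear in $\boldsymbol v$, and constant $m\times m$ matrices $\boldsymbol G_{S\mu}$, such that for every $S$,*
$$\sum_\mu\big(\boldsymbol G_{S\mu}\boldsymbol Y_\mu+\boldsymbol Y_\mu\boldsymbol G_{S\mu}\big)=v_S\boldsymbol I. \tag{3}$$

*Proof.* Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices. The $t$ matrices
$$\sigma_z^{\otimes(i-1)}\otimes\sigma\otimes\boldsymbol I_2^{\otimes(t/2-i)},\qquad \sigma\in\{\sigma_x,\sigma_y\},\quad 1\le i\le t/2,$$
are pairwise anticommuting involutions of size $m$. Number them, and let $\boldsymbol\Gamma_S$ be the ordered product of those indexed by $S$. Since $\ell$ is even,
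$$\boldsymbol\Gamma_S^{-1}\boldsymbol\Gamma_{S'}=(-1)^{|S\cap S'|}\,\boldsymbol\Gamma_{S'}\boldsymbol\Gamma_S^{-1}.$$

Let $p$ be the polynomial of degree $\ell/2$ that vanishes at $0,2,\dots,\ell-2$ and has $p(\ell)=1$. Write $p(z)=\sum_{i\le\ell/2}c_i\binom zi$, so that $p(|S\cap S'|)=\sum_{\mu\subseteq S\cap S'}c_{|\mu|}$. Define
$$\boldsymbol Y_\mu=c_{|\mu|}\sum_{S'\supseteq\mu}v_{S'}\boldsymbol\Gamma_{S'},\qquad \boldsymbol G_{S\mu}=\tfrac12\,\mathbf 1[\mu\subseteq S]\,\boldsymbol\Gamma_S^{-1}.$$
The left side of (3) equals
$$\tfrac12\sum_{S'}v_{S'}\,p(|S\cap S'|)\big(\boldsymbol\Gamma_S^{-1}\boldsymbol\Gamma_{S'}+\boldsymbol\Gamma_{S'}\boldsymbol\Gamma_S^{-1}\big).$$
If $|S\cap S'|$ is odd, the last factor vanishes. If it is even and $S'\ne S$, then $p$ vanishes. The term $S'=S$ is $v_S\boldsymbol I$. ∎

**Lemma 3 (One matrix, many vectors).** *For any matrices $\boldsymbol A_S\in\mathbb C^{\rho\times\rho}$, the trilinear form*
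$$F(\boldsymbol U,\boldsymbol v,\boldsymbol W)=\sum_Sv_S\operatorname{tr}(\boldsymbol W^\top\boldsymbol U\boldsymbol A_S),\qquad \boldsymbol U,\boldsymbol W\in\mathbb C^{m\times\rho},$$
*has complex rank at most twice that of $\langle qm,m,\rho\rangle$.*

*Proof.* Inserting (3) between $\boldsymbol W^\top$ and $\boldsymbol U$ gives
$$F=\sum_\mu\operatorname{tr}\Big[(\boldsymbol Y_\mu\boldsymbol U)\sum_S\boldsymbol A_S\boldsymbol W^\top\boldsymbol G_{S\mu}\Big]+\sum_\mu\operatorname{tr}\Big[(\boldsymbol Y_\mu^\top\boldsymbol W)^\top\sum_S\boldsymbol G_{S\mu}\boldsymbol U\boldsymbol A_S\Big].$$
Stack the $\boldsymbol Y_\mu$ into a $qm\times m$ matrix, whose entries are linear in $\boldsymbol v$. The first sum pairs the entries of its product with $\boldsymbol U$ against linear forms in $\boldsymbol W$. It is therefore obtained from $\langle qm,m,\rho\rangle$ by linear substitutions in each mode. The same holds for the second sum, with the $\boldsymbol Y_\mu^\top$ stacked and the roles of $\boldsymbol U$ and $\boldsymbol W$ exchanged. ∎

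**Packing.** Take a set $B$ of $m$ integers from F1. Since $m^2=2^t$, we may index the forms of Lemma 1 by pairs $(x,i)\in\{1,\dots,m\}\times B$. Write
$$T_{x,i}(\boldsymbol u,\boldsymbol v,\boldsymbol w)=\boldsymbol u^\top\boldsymbol T_{x,i}(\boldsymbol v)\,\boldsymbol w,$$
where the $b\times b$ matrix $\boldsymbol T_{x,i}(\boldsymbol v)$ is linear in $\boldsymbol v$.

Let $J$ be an interval of $m^{1+o(1)}$ integers containing every $i\pm x$. Set $\rho=b|J|$, and split $\mathbb C^\rho$ into segments of length $b$ indexed by $J$. Define three matrices, all other entries being zero:

- Row $x$ of $\boldsymbol U$ has $\boldsymbol u_{x,i}$ in segment $i+x$.
- Row $x$ of $\boldsymbol W$ has $\boldsymbol w_{x,i}$ in segment $i-x$.
- The matrix $\boldsymbol A(\boldsymbol v)=\sum_Sv_S\boldsymbol A_S$ has $\boldsymbol T_{x,i}(\boldsymbol v)$ in block $(i+x,i-x)$.

The last rule is consistent because $(x,i)\mapsto(i+x,i-x)$ is injective. With these substitutions,
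$$F=\sum_x\sum_{i,i'\in B}\boldsymbol u_{x,i}^\top\,\boldsymbol A(\boldsymbol v)_{i+x,\;i'-x}\,\boldsymbol w_{x,i'} .$$
The block in this sum is zero unless $(i+x,i'-x)=(i''+x'',i''-x'')$ for some pair $(x'',i'')$. Adding the two coordinates gives $i+i'=2i''$. Hence $i=i'=i''$, and then $x''=x$. So $F$ becomes exactly the form of Lemma 1.

**Counting.** We have $0.8812<H(0.3)<0.8813$ and $H(0.15)<0.61$. Therefore
$$\rho=2^{(1/2+H(0.3)+o(1))t},\qquad qm\le2^{1.11t}.$$
Let $n=\lceil2^{10t/9}\rceil$. Then $qm\le n$ and $m\le n^{0.45}$, and $\rho\ge n$ for large $t$. Split the $\rho$ columns into groups of at most $n$. By F2, $\langle qm,m,\rho\rangle$ has rank $O(\rho\,n^{1.03})$. Since
$$0.5+0.8813+1.03\cdot\tfrac{10}{9}<2.526,$$
Lemma 3 completes the proof. ∎

## C Proofs of Thms. 1 and 2 and Cor. 1

**Theorem 1.** Let $t$ be the least positive multiple of $20$ with $2^tb\ge L$, where $b=\binom t{3t/10}$. Consecutive values of $2^tb$ have bounded ratio, so $L=2^{(1+H(0.3)+o(1))t}$. For large $L$ this gives $L\ge2^{1.881t}$ and $L^{0.46}\le b\le L^{0.47}$. Each axis has $k=\lceil L/b\rceil\le2^t$ intervals.

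The part of the tensor on the constant blocks arises from a $k\times k\times k$ tensor by repeating indices. Its rank is at most $k^2\le4^t$.

There are at most $a4^t$ other blocks. Group them by their interval on the second axis, and split each group into batches of at most $2^t$ blocks. This gives at most $k+a2^t\le2a2^t$ batches.

After padding with zeros, each batch is a form of Lemma 1 in which every $\boldsymbol u_g$ and $\boldsymbol w_g$ is replaced by a segment of the first or third variable. Several blocks may use the same segment, since this is still a linear substitution. The total rank is
$$4^t+O(a2^{3.526t})=O(aL^{15/8}),$$
because $1.881\cdot15/8>3.526$. ∎

**Theorem 2.** Small $L$ is absorbed in the constant. For large $L$, apply the definition of box area with $h=b/L$. The signal is constant on each cube that misses $\partial\Omega$. Since $b\ge L^{0.46}$, every changed voxel lies in a cube equal or adjacent to one that meets $\partial\Omega$. At most $27a(L/b)^2$ blocks are therefore nonconstant, and Theorem 1 gives item (1).

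For item (2), let $C$ be the constant in item (1) and take $L=\lfloor(R/Ca)^{8/15}\rfloor$. If $L\ge1$, Eq. (1) gives $e_R(s)\le4a/L$. Otherwise $R<Ca$, and $e_R(s)\le1$ suffices. The bound on $E_{K,R}$ follows from Eq. (2) and Prop. 1. ∎

**Corollary 1.** Use the blocks of Theorem 1 with $L=K$. The block grid has at most $3k^2\le12(K/b)^2$ diagonals in direction $(1,1,1)$. Of two blocks on one diagonal, every index of one lies strictly below every index of the other. An antichain thus meets at most one block per diagonal, and Theorem 1 applies with $a=12$. ∎

## D Proof of Thm. 3

**A family of terrains.** Fix $n\ge2$. Let
$$\theta(y_1,y_2)=\max\big\{0,\ \tfrac18-\max(|y_1-\tfrac14|,|y_2-\tfrac14|)\big\},$$
a pyramid on $[\frac18,\frac38]^2$. For signs $\xi=(\xi_{ij})_{0\le i,j<n}$, define
$$f_\xi(x_1,x_2)=\frac14\Big(x_1+x_2+\frac1n\sum_{i,j}\xi_{ij}\,\theta(nx_1-i,nx_2-j)\Big).$$
Its Lipschitz constant is at most $(\sqrt2+1)/4<1$. Let $s_\xi$ be the signal of this terrain, and $s_0$ that of the plane without pyramids.

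Divide $Q$ into $n\times n\times4n$ equal cells, and let $\mathcal Mg$ be the tensor of cell averages of $g$. The map $\mathcal M$ sends separable functions to tensors of rank at most one, and
$$\|\mathcal Mg\|_F^2\le4n^3\|g\|^2. \tag{4}$$
On the support of $\theta$, the values $y_1+y_2\pm\theta$ lie in $(0,1)$. So pyramid $(i,j)$ changes the signal only in cell $(i,j,i+j)$. With $\gamma=2\int\theta=1/192$,
$$\mathcal Ms_\xi=\mathcal Ms_0+\gamma\,\mathcal X_\xi,\qquad \mathcal X_\xi=\sum_{i,j}\xi_{ij}\,\boldsymbol e_i\otimes\boldsymbol e_j\otimes\boldsymbol e_{i+j}.$$

Call $g$ *close* to $s_\xi$ if $\|g-s_\xi\|^2\le\gamma^2/(400n)$. In that case (4) gives
$$\mathcal Mg=\mathcal Ms_0+\gamma\,\mathcal X_\xi+\mathcal E,\qquad \|\mathcal E\|_F\le\gamma n/10. \tag{5}$$

**Lemma 4.** *If every $s_\xi$ has a close function $g_\xi$ of rank at most $R$, then $R\ge c_0n^{4/3}$ for an absolute constant $c_0>0$.*

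A direct count compares about $nR$ parameters with $n^2$ signs, and gives only $R=\Omega(n)$. We first hash each axis to a smaller size, which removes parameters but preserves most signs.

*Proof.* **Hashing.** Let $d=\lceil10n^{2/3}\rceil$. Give each index of each of the three modes a uniform position in $\{1,\dots,d\}$ and a uniform sign, all independent. These define a linear map $\Pi$ into $\mathbb R^{d\times d\times d}$: each entry is multiplied by its three signs and added at its triple of positions.

The map acts mode by mode, so it does not increase rank. The sign products of distinct cells are uncorrelated, so $\mathbb E\|\Pi\mathcal E\|_F^2=\|\mathcal E\|_F^2$ for each fixed $\mathcal E$.

Call $(i,j)$ *isolated* if no other cell $(i',j',i'+j')$ has the same position as $(i,j,i+j)$. Two such cells share at most one index, and at most $3n$ of them share an index with a given one. The probability that $(i,j)$ is not isolated is therefore at most
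$$n^2/d^3+3n/d^2\le0.031.$$

**Decoding.** To guess $\xi_{ij}$, read $\Pi(\mathcal Mg_\xi-\mathcal Ms_0)$ at the position of $(i,j,i+j)$. Multiply by that cell's three signs and take the sign of the result, counting zero as positive.

By (5), the guess for an isolated pair is correct unless the entry of $\Pi\mathcal E$ at its position has modulus at least $\gamma$. Isolated pairs have distinct positions, so at most $\|\Pi\mathcal E\|_F^2/\gamma^2$ of them fail. For each $\xi$, the expected number of wrong guesses is thus at most $0.041n^2<n^2/20$.

Average over uniform $\xi$, and fix a map $\Pi$ for which the average is below $n^2/20$. By Markov's inequality, at least $2^{n^2-1}$ sign arrays are decoded with at most $n^2/10$ errors.

**Counting.** Put $\eta=3R/d^2$. If $\eta>1$, the lemma holds, so assume $\eta\le1$.

The guesses depend only on the sign pattern of $\Pi\mathcal Mg_\xi-\Pi\mathcal Ms_0$. The second tensor is fixed and the first has rank at most $R$. The $d^3$ entries are therefore fixed cubic polynomials in $3dR=\eta d^3$ factor entries. By F3, there are at most $(24e/\eta)^{\eta d^3}$ possible arrays of guesses.

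Each of them is within $n^2/10$ errors of at most $2^{H(0.1)n^2}\le2^{0.47n^2}$ sign arrays. Hence
$$2^{n^2-1}\le2^{0.47n^2}\,(24e/\eta)^{\eta d^3}.$$
Since $n\ge2$ and $d^3\le1331n^2$, this gives $\eta\log_2(24e/\eta)\ge0.28/1331$. So $\eta$ is bounded below by an absolute constant, and $R=\eta d^2/3\ge c_0n^{4/3}$. ∎

**Proof of the theorem.** Given $R$, take the least $n\ge2$ with $c_0n^{4/3}>R$, so that $n=O(R^{3/4})$. By Lemma 4, some $s_\xi$ has no close function of rank at most $R$. Then $e_R(s_\xi)\ge\gamma^2/(400n)$, which is item (1).

For item (2), apply item (1) at $R=\lfloor c'L^{4/3}\rfloor$, with $c'$ small enough that $e_R(s)>48/L$. Eq. (1) with $a=12$ then gives $\operatorname{rank}\mathcal S_L>R$.

For item (3), Prop. 1 bounds the squared truncation error of every terrain by $C/K$. Apply item (1) at $R=\lfloor c'K^{4/3}\rfloor$, with $c'$ small enough that $e_R(s)\ge(C+1)/K$. Eq. (2) gives $\varepsilon_R^2\ge1/K$, and the same follows for all smaller ranks. ∎

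## E Proof of Thm. 4

We keep the notation of App. D.

**Lemma 5 (Total weight).** *For every $n\ge2$ there is a sign array $\xi$ with the following property. If a finite sum $g=\sum_rg_r$ of separable functions is close to $s_\xi$, then*
$$\sum_r\|g_r\|\ge c_1\sqrt n/\log^2n,$$
*where $c_1>0$ is absolute.*

*Proof.* Call a unit vector *flat* if its nonzero entries have equal modulus. Take three flat vectors with support sizes $m_1,m_2,m_3$, and let $m_*$ be the largest size.

Any two indices of $(i,j,i+j)$ determine the third. For uniform $\xi$, the value of $\mathcal X_\xi$ on the three vectors is thus a sum of at most $m_1m_2m_3/m_*$ independent signs, each scaled by $(m_1m_2m_3)^{-1/2}$. By Hoeffding's inequality, its modulus exceeds $z$ with probability at most $2e^{-z^2m_*/2}$.

There are at most $(8n)^{3m_*}$ triples with these support sizes, and $4n^3$ choices of sizes. A union bound gives an array $\xi$ for which $\mathcal X_\xi$ is $O(\sqrt{\log n})$ on all flat triples.

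Now take a unit vector with sorted moduli $u_1\ge u_2\ge\cdots$. It is a combination of flat vectors with coefficients $(u_j-u_{j+1})\sqrt j$. By Cauchy–Schwarz, these sum to
$$\sum_ju_j\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j\le4n}1/j\Big)^{1/2}=O(\sqrt{\log n}).$$
Hence $|\langle\mathcal X_\xi,\mathcal T\rangle|=O(\log^2n)\,\|\mathcal T\|_F$ for every rank-1 tensor $\mathcal T$.

Replacing $\xi$ by $-\xi$ if necessary, we may also assume $\langle\mathcal Ms_0,\mathcal X_\xi\rangle\ge0$. Since $\|\mathcal X_\xi\|_F=n$, Eqs. (4) and (5) give
$$0.9\,\gamma n^2\le\langle\mathcal Mg,\mathcal X_\xi\rangle\le O(\log^2n)\cdot2n^{3/2}\sum_r\|g_r\|. \qquad ∎$$

**Proof of the theorem.** Consider any expansion satisfying the hypothesis. We have $|\lambda_1|\le\|s\|=1$, and Cauchy–Schwarz on dyadic ranges gives
$$\sum_{i\le R}|\lambda_i|\le1+\sum_{j\ge0:\,2^j<R}(2^j\tau_{2^j})^{1/2}=O_A(R^{1/4}). \tag{6}$$

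Take $n=\lceil C_A\sqrt R\log^4R\rceil$, with $C_A$ large enough that $c_1\sqrt n/\log^2n$ exceeds the bound in (6) for all $R\ge2$. Let $s=s_\xi$ be the terrain of Lemma 5.

The cosine basis is orthonormal and separable. The first $R$ terms of the expansion therefore define a sum of separable functions with norms $|\lambda_i|$. By (6) and Lemma 5, this sum is not close to $s$, which means
$$\|s-s_K\|^2+\tau_R>\frac{\gamma^2}{400n}.$$
Once $K$ exceeds a large constant multiple of $n$, Prop. 1 bounds the first term by half of the right side. Then
$$\tau_R\ge\frac{\gamma^2}{800n}\ge\frac{c_A}{\sqrt R\,\log^4R}. \qquad ∎$$
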